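# An optimal four-step APMHSS iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the system $(W+\mathrm iT)x=b$ with real symmetric $W$ and $T$. For a symmetric positive definite matrix $P$, the spectra of $P^{-1}W$ and $P^{-1}T$ are assumed to lie in given nondegenerate compact intervals of $(0,\infty)$ and $[0,\infty)$, respectively. The accelerated PMHSS (APMHSS) iteration solves subsystems with $\alpha P+W$ and $\beta P+T$ in turn. For all such intervals and all $\alpha,\beta>0$, we determine the smallest worst-case convergence factor of methods that alternate these two solves and form linear combinations of the results. The factor is the value of an extremal problem for Möbius transformations, and a stationary four-step iteration attains it. It is always less than one and strictly less than the worst-case factor of APMHSS. No commutativity is assumed. Under an explicit condition on the intervals, we also obtain the optimal $\alpha$, $\beta$ and the resulting factor in closed form.

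**Keywords** Complex symmetric linear system · PMHSS iteration · Multistep method · Optimal convergence factor · Lower bound

**Mathematics Subject Classification (2020)** 65F10 · 65F08

## 1 Introduction

Consider the system of linear equations
$$Ax=b,\qquad A=W+\mathrm iT,\qquad x,b\in\mathbb C^n,\tag{1.1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric. Such systems occur in structural dynamics, eddy current computations and implicit time stepping; see [2, 3]. Throughout, $P$ is a real symmetric positive definite matrix, and
$$\mathrm{sp}(P^{-1}W)\subset[\lambda_1,\lambda_2],\qquad \mathrm{sp}(P^{-1}T)\subset[\mu_1,\mu_2]\tag{1.2}$$
for given numbers $0<\lambda_1<\lambda_2$ and $0\le\mu_1<\mu_2$.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [5] requires a solve with a complex matrix. Bai, Benzi and Chen avoided this in their modified method MHSS [3] and its preconditioned version PMHSS [4]. Two-parameter versions were studied by Dehghan et al. [7] and Li et al. [11] under the name GPMHSS, and by Zheng and Ma [18] under the name APMHSS. Put
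$$\sigma_1=\max_{\lambda\in[\lambda_1,\lambda_2]}\frac{\sqrt{\beta^2+\lambda^2}}{\alpha+\lambda},\qquad \sigma_2=\max_{\mu\in[\mu_1,\mu_2]}\frac{\sqrt{\alpha^2+\mu^2}}{\beta+\mu}.$$
Theorem 3.1 of [18] bounds the spectral radius of APMHSS by $\sigma_1<1$, provided that $P$ commutes with $W$ and $T$, $\beta\le\alpha$, and $\alpha^2-\beta^2\le2\beta\mu_1$. The last condition gives $\sigma_2\le1$.

The underlying bound is the product $\sigma_1\sigma_2$. By the scaling with $P^{-1/2}$ used in [4], it holds without commutativity. It is attained for $n=1$, so it is the exact worst-case factor of APMHSS under (1.2), and it can exceed one. A better factor therefore requires a change in the iteration.

Several accelerations of PMHSS have been proposed, including Chebyshev acceleration [16], further alternating steps [12] and Anderson acceleration [1]. If one can afford to solve with a combination of $W$ and $T$, small factors independent of the spectra are available [2, 9]. For the two APMHSS subsystems with a general $P$, however, the best attainable factor does not appear to be known. The difficulty is that the two resolvents need not commute, so this is not a polynomial approximation problem for a single matrix.

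In this paper we define a number $\rho_*(\alpha,\beta)$ and prove the following for the class (1.2).

- For all $\alpha,\beta>0$, a four-step iteration with the same two solves per step as APMHSS has spectral radius at most $\rho_*(\alpha,\beta)<\min\{1,\sigma_1\sigma_2\}$.
- No method that alternates these solves and forms linear combinations has a smaller worst-case factor. This includes Krylov methods with the APMHSS preconditioner.
- Under condition (3.9) below, the optimal parameters and the optimal factor are explicit.

We use several ideas from other settings. Möbius transformations and cross ratios are classical in the choice of ADI parameters [15], and an optimized Peaceman–Rachford rate for real convex problems is given in [6]. Algorithm design by analytic interpolation appears in [17], and design by matrix inequalities in [10]. Our lower bound combines Gram matrix duality, as in performance estimation [8, 14], with a chain construction of the kind found in [13].

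Section 2 constructs the method. Section 3 proves its convergence and optimality and treats the choice of parameters. Section 4 compares convergence factors, and Section 5 contains concluding remarks.

We write $x_*=A^{-1}b$, $\|x\|_P=\|P^{1/2}x\|_2$ and $\mathbb D=\{\zeta:|\zeta|<1\}$. The symbols $\prec,\preceq$ refer to the Löwner order. Möbius transformations are nonconstant and act on the Riemann sphere. The pseudo-hyperbolic distance on $\mathbb D$ is $|u-v|/|1-\bar uv|$, and it is transferred conformally to other discs and half-planes. By the Schwarz–Pick lemma, holomorphic maps do not increase it.

## 2 The four-step APMHSS method

Fix $\alpha,\beta>0$. We first recall the iteration of [18].

**Method 2.1** (The APMHSS iteration method) Given $x^{(0)}$, compute for $k=0,1,\dots$
$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-\mathrm iT)x^{(k)}+b,\\(\beta P+T)x^{(k+1)}=(\beta P+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}$$

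We keep both coefficient matrices and change the right-hand sides. Their coefficients come from a scalar problem that does not depend on $n$.

**Definition 2.1** A quadruple $(U,V,g,\tau)$ is *admissible* if $U,V$ are Möbius transformations, $0<g\le\tau<1$, and
$$g\,U(-\mathrm i\mu)V(\mu)\equiv1,\qquad |U|\le1\ \text{on }[\lambda_1,\lambda_2],\qquad |V|\le1\ \text{on }[\mu_1,\mu_2],\tag{2.1}$$
$$|U(-\alpha)|\ge1/\tau,\qquad |V(-\beta)|\ge1/\tau.\tag{2.2}$$
Its *value* is
$$r=\tanh\frac{\operatorname{artanh}g+\operatorname{artanh}\tau}{2}\in[g,\tau].\tag{2.3}$$
We denote the infimum of the values by $\rho_*=\rho_*(\alpha,\beta)$.

Put $I_1=[\lambda_1,\lambda_2]$ and $I_2=-\mathrm i[\mu_1,\mu_2]$. The identity in (2.1) determines $V$ from $U$ and $g$. The conditions on $V$ then say that $|U|\ge1/g$ on $I_2$ and $|U(\mathrm i\beta)|\le\tau/g$.

**Lemma 2.1** *The infimum is attained, and $0<\rho_*<1$.*

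*Proof* For small $\delta>0$, the line $\operatorname{Re}z+\operatorname{Im}z=\delta$ strictly separates $I_1\cup\{\mathrm i\beta\}$ from $I_2\cup\{-\alpha\}$. Map the side containing the first set onto $\mathbb D$, and rescale so that the maximum modulus on that set is one. This gives an admissible quadruple with $g=\tau$, so $\rho_*<1$.

Along a minimizing sequence, $g$ and $\tau$ stay bounded away from one. A sequence of Möbius transformations has a subsequence that either converges uniformly on the sphere to a Möbius transformation, or converges to a constant off at most one point. The second case is impossible for the maps $U$, since $|U|\le1$ on $I_1$ and $|U|\ge1/g$ on $I_2$. In the first case the limit is finite somewhere on $I_2$, so $g$ stays bounded away from zero. A further subsequence thus converges to an admissible quadruple. □

Fix an admissible quadruple with value $r$, and set
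$$t=\frac{r-g}{1-rg}\in[0,r),\qquad \varepsilon_1=\frac1{\tau U(-\alpha)},\qquad \varepsilon_2=\frac1{\tau V(-\beta)}.$$
Then $|\varepsilon_j|\le1$, $g=(r-t)/(1-rt)$, and (2.3) gives $r=(\tau-t)/(1-\tau t)$.

**Lemma 2.2** *There are polynomials $N_1(\zeta,\lambda)$ and $D_1(\zeta,\lambda)$, of degree at most one in each variable, such that*

1. *$D_1\ne0$ and $|N_1|\le|D_1|$ on $\mathbb D\times[\lambda_1,\lambda_2]$;*
2. *$N_1(r,\cdot)/D_1(r,\cdot)=U$;*
3. *$D_1(0,-\alpha)=t\varepsilon_1N_1(0,-\alpha)$.*

*There are polynomials $N_2(\zeta,\mu),D_2(\zeta,\mu)$ with the same properties for $V,[\mu_1,\mu_2],\beta,\varepsilon_2$.*

*Proof* Let $s(\lambda)=(\lambda-\lambda_1)/(\lambda_2-\lambda)$, and write $U=\widetilde U\circ s$ with $\widetilde U(s)=(n_0+n_1s)/(d_0+d_1s)$. The set $\Omega=\{|\widetilde U|>1\}$ avoids $[0,\infty]$. It is therefore an open disc or half-plane in $\mathbb C\setminus\{0\}$, and it lies in an open half-plane $\mathcal H$ whose boundary passes through $0$.

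Put $s_1=s(-\alpha)<0$ and $s_0=\widetilde U^{-1}(1/(t\varepsilon_1))$. The conformal map $1/\widetilde U:\Omega\to\mathbb D$ sends these points to $\tau\varepsilon_1$ and $t\varepsilon_1$. Their pseudo-hyperbolic distance in $\Omega$, and hence in $\mathcal H$, is at most $(\tau-t)/(1-\tau t)=r$. Take a Möbius transformation $f$ of $\mathcal H$ onto $\mathbb D$ with $f(s_0)=0$, and put
$$\varphi(\zeta)=s_1^{-1}f^{-1}\big(\zeta f(s_1)/r\big).$$
Then $\varphi(\mathbb D)\subset-\mathcal H$, $\varphi(r)=1$ and $\varphi(0)s_1=s_0$.

Write $\varphi=\varphi_1/\varphi_0$ with coprime polynomials of degree at most one. Neither vanishes in $\mathbb D$. Define
$$\begin{pmatrix}N_1\\D_1\end{pmatrix}=\begin{pmatrix}n_0&n_1\\d_0&d_1\end{pmatrix}\begin{pmatrix}\varphi_0(\zeta)(\lambda_2-\lambda)\\ \varphi_1(\zeta)(\lambda-\lambda_1)\end{pmatrix}.$$
For $\zeta\in\mathbb D$ this vector is nonzero, and $N_1/D_1=\widetilde U(\varphi(\zeta)s(\lambda))$. This gives properties 2 and 3. Property 1 holds because $\varphi(\zeta)s(\lambda)\notin\mathcal H$ for $\lambda\in[\lambda_1,\lambda_2]$. The construction for $V$ is the same. □

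Put $\omega=(r-t)(1-rt)/r=1+t^2-t(r+r^{-1})>0$ and
$$\Phi(\zeta,u,v)=\big[1-t\zeta+(\zeta-t)\varepsilon_1u\big]\big[1-t\zeta+(\zeta-t)\varepsilon_2v\big]-\omega\zeta(u+\varepsilon_2)(v+\varepsilon_1).$$
Expansion gives
$$\Phi(0,u,v)=(1-t\varepsilon_1u)(1-t\varepsilon_2v),\qquad \Phi(r,u,v)=(1-rt)^2(1-g\varepsilon_1\varepsilon_2)(1-guv).$$
Consider the polynomial
$$p(\zeta,\lambda,\mu)=c_0\,D_1D_2\,\Phi(\zeta,N_1/D_1,N_2/D_2).\tag{2.4}$$
It has degree at most four in $\zeta$ and at most one in each of $\lambda,\mu$. By properties 1 and 3, we can choose $c_0\neq0$ so that $p(0,\lambda,\mu)=(\alpha+\lambda)(\beta+\mu)$. By properties 1 and 2 and (2.1), $p(r,\cdot,\cdot)$ is nonzero and vanishes on $\lambda=-\mathrm i\mu$. Hence
$$p(r,\lambda,\mu)=\gamma(\lambda+\mathrm i\mu)\quad\text{for some }\gamma\ne0.\tag{2.5}$$
Define scalars $a_j,a_j',c_j,c_j'$ by
$$p(r\zeta,\lambda,\mu)=(\alpha+\lambda)(\beta+\mu)+\sum_{j=1}^4\zeta^j\big[(\alpha+\lambda)(a_j+a_j'\mu)+c_j+c_j'\mu\big].$$

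**Method 2.2** (The four-step APMHSS iteration method) Given $x^{(0)}$, set $x^{(-1)}=x^{(-2)}=x^{(-3)}=x^{(0)}$ and compute for $k=0,1,\dots$
$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=\gamma b-\displaystyle\sum_{j=1}^4(c_jP+c_j'T)x^{(k+1-j)},\\(\beta P+T)x^{(k+1)}=Px^{(k+\frac12)}-\displaystyle\sum_{j=1}^4(a_jP+a_j'T)x^{(k+1-j)}.\end{cases}$$

Each step solves the two real positive definite subsystems of Method 2.1, and no solve with $P$ is needed. Eliminating the half step gives
$$\sum_{j=0}^4B_jx^{(k+1-j)}=\gamma b,\tag{2.6}$$
where $B_0=(\alpha P+W)P^{-1}(\beta P+T)$ and, for $j\ge1$,
$$B_j=(\alpha P+W)P^{-1}(a_jP+a_j'T)+c_jP+c_j'T.$$
By (2.5), $\sum_jB_j=\gamma A$. The iteration matrix is the block companion matrix of (2.6).

## 3 Analysis for the four-step APMHSS method

We prove convergence first, then the matching lower bound, and finally optimize the parameters. In the proofs we take $P=I$, which amounts to replacing $W,T,x,b$ by $P^{-1/2}WP^{-1/2}$, $P^{-1/2}TP^{-1/2}$, $P^{1/2}x$, $P^{-1/2}b$.

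**Theorem 3.1** *Assume (1.2), let $\alpha,\beta>0$, and construct Method 2.2 from an admissible quadruple with value $r$. Then its iteration matrix has spectral radius at most $r$, and*
$$\|x^{(k)}-x_*\|_P\le C(k+1)^6r^k\|x^{(0)}-x_*\|_P,$$
*where $C$ is independent of $k,n,W,T,P,b$ and $x^{(0)}$. In particular, one can achieve $r=\rho_*(\alpha,\beta)<1$.*

*Proof* We first bound $\Phi$ from below. With $\ell=\sqrt{t/r}$, let
$$L(\varepsilon,u)=\frac1{1-t\varepsilon u}\begin{pmatrix}\sqrt\omega\,u&\ell(r-\varepsilon u)\\ \ell(1-r\varepsilon u)&\sqrt\omega\,\varepsilon\end{pmatrix}.$$
If $|\varepsilon|=|u|=1$, the columns are orthogonal, and
$$\omega+\ell^2|r-\varepsilon u|^2=\omega+\ell^2|1-r\varepsilon u|^2=|1-t\varepsilon u|^2.$$
Thus $L$ is unitary there. By the maximum principle, $\|L\|_2\le1$ for $|\varepsilon|,|u|\le1$.

Write $L_1=L(\varepsilon_1,u)$, $L_2=L(\varepsilon_2,v)$, $\xi=\varepsilon_1u$ and $\xi'=\varepsilon_2v$. Then
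$$\det L_1=\frac{\xi-t}{1-t\xi},\qquad \det L_2=\frac{\xi'-t}{1-t\xi'},$$
$$(1-t\xi)(1-t\xi')\operatorname{tr}(L_2L_1)=\omega(uv+\varepsilon_1\varepsilon_2)+2t(1+\xi\xi')-t(r+r^{-1})(\xi+\xi').$$
Comparing coefficients of $\zeta$ shows that
$$\Phi(\zeta,u,v)=(1-t\xi)(1-t\xi')\det(I-\zeta L_2L_1).$$
Consequently, for $\zeta\in\mathbb D$ and $|u|,|v|\le1$,
$$\eta:=(1-t)^2(1-|\zeta|)^2\le|\Phi(\zeta,u,v)|\le16.\tag{3.1}$$

We now pass to matrices. Fix $\zeta\in\mathbb D$ and write $\Phi=E(u)+F(u)v$. By (3.1), $|E|-|F|\ge\eta$ and $|E|\le16$ for $|u|\le1$. The matrices $\mathbf U=(N_1/D_1)(\zeta,W)$ and $\mathbf V=(N_2/D_2)(\zeta,T)$ are normal contractions. Hence
$$\|E(\mathbf U)^{-1}\|_2\le\eta^{-1},\qquad \|E(\mathbf U)^{-1}F(\mathbf U)\|_2\le1-\eta/16.$$
A Neumann series gives $\|(E(\mathbf U)+F(\mathbf U)\mathbf V)^{-1}\|_2\le16\eta^{-2}$.

Define $p(\zeta,W,T)$ by substituting $WT$ for the monomial $\lambda\mu$. Then
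$$p(\zeta,W,T)=c_0\,D_1(\zeta,W)\,[E(\mathbf U)+F(\mathbf U)\mathbf V]\,D_2(\zeta,T),$$
because every function of $W$ stands to the left of every function of $T$. On its spectral interval, $D_j$ is affine in $\zeta$ with no zero in $\mathbb D$, so $|D_j(\zeta,\cdot)|\ge(1-|\zeta|)|D_j(0,\cdot)|$. It follows that
$$\|p(\zeta,W,T)^{-1}\|_2\le C'(1-|\zeta|)^{-6},\qquad \zeta\in\mathbb D.\tag{3.2}$$

Thus $B(\zeta)=\sum_jB_j\zeta^j=p(r\zeta,W,T)$ is nonsingular for $|\zeta|<1/r$. The nonzero eigenvalues of the companion matrix are the reciprocals of the zeros of $\det B$, so its spectral radius is at most $r$.

The errors $e^{(k)}=x^{(k)}-x_*$ satisfy the homogeneous form of (2.6). Therefore
$$\sum_{k\ge1}e^{(k)}\zeta^k=-B(\zeta)^{-1}\sum_{k=1}^4\zeta^k\sum_{j=k}^4B_je^{(0)}.$$
Cauchy's estimate on $|r\zeta|=k/(k+1)$, together with (3.2), gives the error bound. □

**Corollary 3.1** *For all $\alpha,\beta>0$ we have $\rho_*(\alpha,\beta)<\min\{1,\sigma_1\sigma_2\}$. In particular, $\rho_*<\sigma_1$ whenever $\alpha^2-\beta^2\le2\beta\mu_1$.*

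*Proof* By Lemma 2.1 we may assume $\sigma_1\sigma_2<1$. Let
$$m(z)=\frac{z-\delta-\mathrm i\beta}{z+\alpha},\qquad U=\frac{m}{\max_{I_1}|m|},\qquad g=\tau=\frac{\max_{I_1}|m|}{\min_{I_2}|m|}.$$
For $\delta=0$ we have $g=\sigma_1\sigma_2$. Taking $0<\delta<\lambda_1$ strictly decreases $|m|$ on $I_1$ and increases it on $I_2$, so $g<\sigma_1\sigma_2$. Moreover, $U(-\alpha)=\infty$, and $|U(\mathrm i\beta)|\le1$ for small $\delta$. The resulting quadruple is admissible with value $g$. □

**Corollary 3.2** *Let $\kappa=\lambda_2/\lambda_1$. For every $\alpha>0$ and every $\beta\in[\lambda_1,\lambda_2]$,*
$$\rho_*(\alpha,\beta)\le r_0:=\left(\frac{\kappa+1-\sqrt{2\kappa}}{\kappa+1+\sqrt{2\kappa}}\right)^{1/2}=1-\sqrt{2/\kappa}+O(\kappa^{-1}).$$

*Proof* Let $z_0=\sqrt{\lambda_1\lambda_2}\,e^{\mathrm i\pi/4}$ and $U(z)=r_0^{-1}(z-z_0)/(z+z_0)$. Then $|U(\lambda_1)|=|U(\lambda_2)|=1$, so the disc $\{|U|\le1\}$ contains $I_1$. By reflection in the line through $\pm z_0$, it also contains $\mathrm i\beta$. On the half-plane $\operatorname{Re}(\bar z_0z)\le0$, which contains $I_2$ and $-\alpha$, we have $|U|\ge1/r_0$. Take $g=\tau=r_0$. □

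To state the lower bound, put $X=(\alpha P+W)^{-1}P$, $Y=(\beta P+T)^{-1}P$ and
$$\mathcal V_0=\operatorname{span}\{P^{-1}b,P^{-1}\bar b\},\qquad \mathcal V_{2k+1}=\mathcal V_{2k}+X\mathcal V_{2k},\qquad \mathcal V_{2k+2}=\mathcal V_{2k+1}+Y\mathcal V_{2k+1}.$$
The space $\mathcal V_{2k}$ contains everything obtainable from $\mathcal V_0$ in $k$ alternations of the two solves. It allows arbitrary linear combinations, complex conjugation, unlimited memory and any number of right-hand sides per solve.

If $v\in Y\mathcal V_{2k-1}$, then $v$ and $P^{-1}Tv$ lie in $\mathcal V_{2k}$. By induction, the iterates $x^{(k)}$ of Methods 2.1 and 2.2, started from zero, lie in $\mathcal V_{2k}$. The APMHSS-preconditioned matrix is a scalar multiple of
$$YXP^{-1}A=Y\big(I+X(\mathrm iP^{-1}T-\alpha I)\big),$$
so the $k$th preconditioned Krylov subspace also lies in $\mathcal V_{2k}$.

**Theorem 3.2** *Fix the intervals in (1.2) and $\alpha,\beta>0$. There is $c>0$ with the following property. For every $k\ge1$ there is a system (1.1) satisfying (1.2), with $P=I$, $n\le8k+8$ and $b\ne0$, such that*
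$$\min_{x\in\mathcal V_{2k}}\|x-x_*\|_2\ge c\,\rho_*(\alpha,\beta)^k\|x_*\|_2.$$

*Proof* Put $r=\rho_*$, $z_1=-\alpha$ and $z_2=\mathrm i\beta$. Let $\mathbf n(z)=(1,z)^{\mathsf T}$ and $R(z)=\mathbf n(z)\mathbf n(z)^*$. For $l=1,2$, let $\mathcal C_l$ be the convex cone generated by $\{R(z):z\in I_l\}$. It is closed, since the generators form a compact set and have trace at least one.

*Step 1: a feasibility problem.* We claim that there are $2\times2$ matrices $\Gamma_l,\Gamma_l',\Gamma_l''\succeq0$, $C_l\in\mathcal C_l$ and numbers $\delta_l\ge0$, not all zero, such that
$$\Gamma_l'+\Gamma_l''=\Gamma_l+\delta_lR(z_l),\qquad r\Gamma_l'+\Gamma_{3-l}+r^{-1}\Gamma_l''=C_l,\qquad l=1,2.\tag{3.3}$$

Suppose not. The tuples whose traces and $\delta_l$ sum to one form a compact convex set, on which the residual of (3.3) never vanishes. By strict separation there are Hermitian matrices $Q_l,K_l$ with
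$$\sum_l\operatorname{tr}\Big[Q_l\big(\Gamma_l'+\Gamma_l''-\Gamma_l-\delta_lR(z_l)\big)+K_l\big(C_l-r\Gamma_l'-\Gamma_{3-l}-r^{-1}\Gamma_l''\big)\Big]>0$$
for every nonzero tuple. Regard $Q_l,K_l$ as Hermitian forms on $\mathbb C^2$. Taking one variable at a time, we obtain
$$rK_l\prec Q_l,\quad r^{-1}K_l\prec Q_l\prec-K_{3-l},\quad Q_l(\mathbf n(z_l))<0,\quad K_l(\mathbf n(z))>0\ \ (z\in I_l).\tag{3.4}$$

In particular, $K_1+rK_2\prec0$ and $rK_1+K_2\prec0$, so $K_1$ and $K_2$ are simultaneously diagonalizable by congruence. Each takes a positive value. Hence, in suitable linear coordinates $u,v$,
$$K_1=h_1|u|^2-|v|^2,\qquad K_2=h_2|v|^2-|u|^2,\qquad 0<h_1,h_2<r.$$
Define
$$U(z)=\frac{v(\mathbf n(z))}{\sqrt{h_1}\,u(\mathbf n(z))},\qquad V(\mu)=\frac{u(\mathbf n(-\mathrm i\mu))}{\sqrt{h_2}\,v(\mathbf n(-\mathrm i\mu))},\qquad g=\sqrt{h_1h_2}<r.$$
The last condition in (3.4) gives (2.1).

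Since $Q_1-rK_1\succ0$, we can also diagonalize $Q_1$ together with $K_1=|u_1|^2-|v_1|^2$. Up to unimodular factors, any such coordinates have the form
$$u_1=\frac{\sqrt{h_1}\,u-ev}{\sqrt{1-|e|^2}},\qquad v_1=\frac{v-\bar e\sqrt{h_1}\,u}{\sqrt{1-|e|^2}},\qquad e\in\mathbb D.$$
The two lower bounds for the diagonal form $Q_1$ give
$$Q_1\succ r^{-1}|u_1|^2-r|v_1|^2=rK_1+(r^{-1}-r)|u_1|^2.\tag{3.5}$$
Together with $Q_1\prec-K_2$, this yields
$$(r^{-1}-r)|u_1|^2\prec(1-rh_1)|u|^2+(r-h_2)|v|^2.$$
The left side has rank one, so this is equivalent to
$$(r^{-1}-r)\Big(\frac{h_1}{1-rh_1}+\frac{|e|^2}{r-h_2}\Big)<1-|e|^2.$$
Rearranging, we find
$$|e|^2<\frac{(r-h_1)(r-h_2)}{(1-rh_1)(1-rh_2)}=\frac{r^2-r(h_1+h_2)+g^2}{1-r(h_1+h_2)+r^2g^2}\le\Big(\frac{r-g}{1-rg}\Big)^2.$$
The last inequality holds because the quotient decreases in $h_1+h_2$, and $h_1+h_2\ge2g$.

By (3.4) and (3.5), $|u_1|<r|v_1|$ at $\mathbf n(-\alpha)$. Thus $1/U(-\alpha)$ lies in $\mathbb D$, at pseudo-hyperbolic distance less than $r$ from $e$. Therefore
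$$\operatorname{artanh}\frac1{|U(-\alpha)|}<\operatorname{artanh}r+\operatorname{artanh}|e|<2\operatorname{artanh}r-\operatorname{artanh}g.$$
The same argument with $Q_2$ gives this bound for $1/|V(-\beta)|$. With $\tau=\max\{g,|U(-\alpha)|^{-1},|V(-\beta)|^{-1}\}$, we obtain an admissible quadruple of value less than $r=\rho_*$. This contradiction proves the claim.

Moreover, $(\Gamma_1,\Gamma_2)\ne(0,0)$. Otherwise $\Gamma_l',\Gamma_l'',C_l$ would be nonnegative multiples of $R(z_l)$. This rank-one matrix is not in $\mathcal C_l$, since $z_l\notin I_l$, and so the whole tuple would vanish.

*Step 2: a chain of subspaces.* For vectors $x,y$, let $G(x,y)=\sum_m(x_m,y_m)^{\mathsf T}(\bar x_m,\bar y_m)$, computed in any orthonormal basis. Pairs with the same $G$ are related by an isometry of their spans.

If $G(x,y)\in\mathcal C_1$, then $y=Sx$ for a Hermitian $S$ with spectrum in $[\lambda_1,\lambda_2]$. Indeed, a representation $G=\sum_m w_mR(\lambda^{(m)})$ is realized by the vector $(\sqrt{w_m})_m$ and its image under $\operatorname{diag}(\lambda^{(m)})$. Compress this diagonal matrix to the span of the two vectors, transport it by the isometry, and extend by $\lambda_1I$. Likewise, $G(x,y)\in\mathcal C_2$ gives $y=-\mathrm iSx$ with $S$ Hermitian and $\mathrm{sp}(S)\subset[\mu_1,\mu_2]$.

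Let $H=\bigoplus_{j\ge0}H_j$ with $H_j=\mathbb C^2$, and put $F_j=H_0\oplus\dots\oplus H_j$. For $j\ge1$, let $l=1$ if $j$ is odd and $l=2$ if $j$ is even. Choose $x_j,y_j\in H_j$ with $G(x_j,y_j)=r^j\Gamma_l$. Choose $x_0,y_0^W,y_0^T\in H_0$ with
$$G(x_0,y_0^W)=r^{-1}\Gamma_1''+\Gamma_2+\vartheta_1R(\lambda_1),\qquad G(x_0,y_0^T)=\Gamma_2''+\vartheta_2R(-\mathrm i\mu_1),$$
where $\vartheta_1,\vartheta_2\ge0$ are chosen to make the two $(1,1)$ entries equal. Set
$$x=(x_0,x_1,\dots),\quad y^W=(y_0^W,y_1,y_2,\dots),\quad y^T=(y_0^T,y_1,y_2,\dots),\quad b=y^W-y^T\in H_0.$$

For $j\ge1$, take $\xi_j\in\mathbb C^2$ with $\|\xi_j\|_2^2=r^j\delta_l$. In $\widetilde H_j=H_j\oplus\mathbb C^2$ consider
$$\tilde x_j=(x_j,\xi_j),\qquad \tilde y_j=(y_j,z_l\xi_j).$$
By (3.3), $G(\tilde x_j,\tilde y_j)=r^j(\Gamma_l'+\Gamma_l'')$. Hence there is an orthogonal decomposition $\widetilde H_j=H_j'\oplus H_j''$ in which the two components of this pair have matrices $G$ equal to $r^j\Gamma_l'$ and $r^j\Gamma_l''$.

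First enlarge only the odd blocks of $H$, and regroup the enlarged space as
$$(H_0\oplus H_1')\oplus(H_1''\oplus H_2\oplus H_3')\oplus(H_3''\oplus H_4\oplus H_5')\oplus\cdots.$$
By (3.3), the enlarged pair $(\tilde x,\tilde y^W)$ has $G\in\mathcal C_1$ on every group. So $\tilde y^W=\widetilde W\tilde x$ for a Hermitian operator $\widetilde W$ that preserves the groups and has spectrum in $[\lambda_1,\lambda_2]$.

Next enlarge instead only the even blocks with $j\ge2$, and regroup as
$$(H_0\oplus H_1\oplus H_2')\oplus(H_2''\oplus H_3\oplus H_4')\oplus\cdots.$$
In the same way, $\tilde y^T=-\mathrm i\widetilde T\tilde x$ for a Hermitian $\widetilde T$ that preserves these groups and has spectrum in $[\mu_1,\mu_2]$.

Let $F=F_{2k}+\operatorname{span}\{x,y^W\}$, so that $\dim F\le4k+4$. Let $X,Y$ be the compressions to $F$ of $(\alpha I+\widetilde W)^{-1}$ and $(\beta I+\widetilde T)^{-1}$. Then $W=X^{-1}-\alpha I$ and $T=Y^{-1}-\beta I$ are Hermitian, with spectra in the required intervals. The group structure gives
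$$XF_{2j}\subset F_{2j+1},\qquad YF_{2j+1}\subset F_{2j+2},\qquad 0\le j<k.\tag{3.6}$$

Since $\alpha+z_1=0$ and $\beta+\mathrm iz_2=0$, the added components cancel in $\alpha\tilde x+\tilde y^W$ and in $\beta\tilde x+\mathrm i\tilde y^T$. These vectors therefore equal $\alpha x+y^W$ and $\beta x+\mathrm iy^T$, which lie in $F$. It follows that $X(\alpha x+y^W)=x=Y(\beta x+\mathrm iy^T)$, and so
$$Wx=y^W,\qquad (W+\mathrm iT)x=b.$$

Let $\Pi$ be the orthogonal projector of $F$ onto $F_{2k}$, and let $\Pi^\perp=I-\Pi$. Then
$$\|\Pi^\perp x\|_2^2+\|\Pi^\perp Wx\|_2^2=r^{2k}\,\frac{r\operatorname{tr}\Gamma_1+r^2\operatorname{tr}\Gamma_2}{1-r^2}>0.\tag{3.7}$$
In particular $x\ne0$, so $b\ne0$. Note that $b$ does not depend on $k$.

*Step 3: the error in the solution.* Put $J=2\Pi-I$, $A'=W+\mathrm iJTJ$ and $x'=(A')^{-1}b$. Replacing $T$ by $JTJ$ preserves its spectrum and (3.6). Let $\eta=\|\Pi^\perp x\|_2+\|\Pi^\perp x'\|_2$. Since $\Pi A\Pi=\Pi A'\Pi$,
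$$\Pi A\Pi(x-x')=\Pi A'\Pi^\perp x'-\Pi A\Pi^\perp x.$$
The Hermitian part of $A$ is at least $\lambda_1I$, so $\|\Pi(x-x')\|_2\le(\lambda_2+\mu_2)\eta/\lambda_1$. Also $\Pi^\perp(A+A')\Pi=2\Pi^\perp W\Pi$ and $\Pi^\perp b=0$, which gives
$$2\Pi^\perp W\Pi x=\Pi^\perp A'\Pi(x-x')-\Pi^\perp A\Pi^\perp x-\Pi^\perp A'\Pi^\perp x'.$$
Hence $\|\Pi^\perp Wx\|_2\le C\eta$, with $C$ independent of $k$. By (3.7), $\eta\ge c'r^k$ for some $c'>0$ independent of $k$. Both solutions have norm at most $\|b\|_2/\lambda_1$. So for one of the two systems, the relative distance of the solution from $F_{2k}$ is at least $cr^k$. We keep that system.

*Step 4: real matrices.* Identify $F$ with $\mathbb C^{\dim F}$, and let
$$Z=\frac1{\sqrt2}\begin{pmatrix}I&I\\-\mathrm iI&\mathrm iI\end{pmatrix}.$$
This matrix is unitary, and $Z(W\oplus\overline W)Z^*$ and $Z(T\oplus\overline T)Z^*$ are real symmetric. Take the right-hand side $Z(b\oplus0)$, whose complex conjugate is $Z(0\oplus\bar b)$. The solution is $Z(x\oplus0)$, where $x$ now denotes the solution kept in Step 3. By (3.6), $\mathcal V_{2k}\subset Z(F_{2k}\oplus\overline{F_{2k}})$. The bound of Step 3 therefore holds for this system, whose order is at most $8k+8$. □

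Theorems 3.1 and 3.2 together give the optimal factor.

**Corollary 3.3** *For all $\alpha,\beta>0$,*
$$\lim_{k\to\infty}\left(\sup\ \min_{x\in\mathcal V_{2k}}\frac{\|x-x_*\|_P}{\|x_*\|_P}\right)^{1/k}=\rho_*(\alpha,\beta),$$
*where the supremum is over all $n$, all $W,T,P$ satisfying (1.2), and all $b\neq0$. Method 2.2 attains this factor.*

We turn to the parameters. Put $z_{jl}=\lambda_j+\mathrm i\mu_l$ and, with principal square roots,
$$\nu_1=\frac{\sqrt{z_{11}}\sqrt{z_{12}}}{\sqrt{z_{21}}\sqrt{z_{22}}},\qquad \nu_2=\frac{\sqrt{z_{11}}\sqrt{z_{21}}}{\sqrt{z_{12}}\sqrt{z_{22}}},\qquad \chi=\frac{\sqrt{z_{12}}\sqrt{z_{21}}}{\sqrt{z_{11}}\sqrt{z_{22}}}.$$
These three numbers have positive real parts. Also $\chi\ne1$, $\lambda_1/\lambda_2<|\nu_1|<1$ and $\mu_1/\mu_2<|\nu_2|<1$. Define $\theta_j=|\arg\nu_j|$ and
$$q=\left|\frac{\chi-1}{\chi+1}\right|\in(0,1),\qquad \alpha_*=\frac{|\nu_1|\lambda_2-\lambda_1}{1-|\nu_1|}>0,\qquad \beta_*=\frac{|\nu_2|\mu_2-\mu_1}{1-|\nu_2|}>0.\tag{3.8}$$

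**Theorem 3.3** *We have $\rho_*(\alpha,\beta)\ge q$ for all $\alpha,\beta>0$. Equality holds for some $\alpha,\beta>0$ if and only if*
$$\max\{\tan(\theta_1/2),\tan(\theta_2/2)\}\le q,\tag{3.9}$$
*and in that case $\rho_*(\alpha_*,\beta_*)=q$. In every case, $\rho_*(\alpha_*,\beta_*)$ is at most the number (2.3) with $g=q$ and $\tau=\max\{q,\tan(\theta_1/2),\tan(\theta_2/2)\}$.*

*Proof* For the upper bound, put $\hat q=(\chi-1)/(\chi+1)$ and
$$U(\lambda)=\frac{\nu_1(\lambda_2-\lambda)-(\lambda-\lambda_1)}{\nu_1(\lambda_2-\lambda)+(\lambda-\lambda_1)},\qquad V_0(\mu)=\frac{\nu_2(\mu_2-\mu)-(\mu-\mu_1)}{\nu_2(\mu_2-\mu)+(\mu-\mu_1)}.$$
Both have modulus at most one on their intervals, since $\operatorname{Re}\nu_j>0$. The Möbius transformations $V_0(\mu)$ and $1/(\hat qU(-\mathrm i\mu))$ both take the values $1,-1,1/\hat q$ at $\mu=\mu_1,\mu_2,\mathrm i\lambda_1$, so they coincide. Thus (2.1) holds with $g=q$ and $V=(\hat q/q)V_0$.

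Since $(\alpha_*+\lambda_1)/(\alpha_*+\lambda_2)=|\nu_1|$,
$$\frac1{|U(-\alpha_*)|}=\left|\frac{\nu_1-|\nu_1|}{\nu_1+|\nu_1|}\right|=\tan\frac{\theta_1}2.$$
Similarly, $1/|V(-\beta_*)|=\tan(\theta_2/2)$. This proves the last assertion.

For the lower bound, take any $U,V$ and $g\in(0,1)$ satisfying (2.1). The map $w(z)=(z+\mathrm i\mu_1)/(z+\mathrm i\mu_2)$ omits $0$ and $\infty$ on the circular domain $\Delta=\{|U|<1/g\}$. Hence $w(\Delta)$ lies in an open half-plane whose boundary passes through $0$.

The set $\{|U|\le1\}$ is a pseudo-hyperbolic disc of radius $g$ in $\Delta$. In the half-plane, a pseudo-hyperbolic disc of radius $g$ is a Euclidean disc whose radius is at most $2g/(1+g^2)$ times the modulus of its centre. By the Schwarz–Pick lemma, there is $d\in\mathbb C$ such that
$$|1-dw(z)|\le\frac{2g}{1+g^2}\quad\text{whenever }|U(z)|\le1.\tag{3.10}$$
Let $w_j=w(\lambda_j)$, so that $w_2/w_1=\chi^2$. From $w_1-w_2=w_1(1-dw_2)-w_2(1-dw_1)$ we get
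$$\frac{2q}{1+q^2}=\frac{|w_1-w_2|}{|w_1|+|w_2|}\le\frac{2g}{1+g^2}.\tag{3.11}$$
Hence $g\ge q$ and $\rho_*\ge q$. With the upper bound, this proves that (3.9) is sufficient.

Finally, suppose $\rho_*(\alpha,\beta)=q$. An optimal quadruple then has $g=\tau=q$, so $|U(\mathrm i\beta)|\le1$. Equality in (3.11) forces $|w_2|w_1(1-dw_2)=-|w_1|w_2(1-dw_1)$, that is,
$$d=\frac{|w_1|/w_1+|w_2|/w_2}{|w_1|+|w_2|}.$$
In particular $|\arg d|=\theta_2$. As $w(\mathrm i\beta)>0$, (3.10) gives $\sin\theta_2\le2q/(1+q^2)$, or $\tan(\theta_2/2)\le q$. Exchanging the two intervals and the two parameters, and replacing $(U,V)$ by $(V,U)$ with conjugated coefficients, preserves (2.1) and (2.2). The same argument then gives $\tan(\theta_1/2)\le q$. □

The proof of $g\ge q$ did not use (2.2). It therefore also applies to the stationary HSS iteration with matrices $\alpha P+W$ and $\beta P+\mathrm iT$ and complex $\alpha,\beta$. Its worst-case factor is $\max_{I_1}|m|/\min_{I_2}|m|$ with $m(z)=(z-\beta)/(z+\alpha)$, and this is at least $q$. Under (3.9), Method 2.2 thus has a worst-case factor no larger than that of any such iteration, while solving only with real positive definite matrices.

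## 4 Examples

The numbers in this section are evaluations of the formulas above, not results of numerical experiments.

**Example 4.1** Let $[\mu_1,\mu_2]=[\lambda_1,\lambda_2]$ and $\kappa=\lambda_2/\lambda_1$. Then
$$\chi^2=\tfrac12(\kappa+\kappa^{-1}),\qquad |\nu_j|=\kappa^{-1/2},\qquad \cos2\theta_j=\chi^{-2}.$$
Condition (3.9) reads $\sin\theta_j\le(\chi^2-1)/(\chi^2+1)$. This is equivalent to $\chi^2\ge2+\sqrt5$, and it holds for all $\kappa\ge8.36$. In that range,
$$\alpha_*=\beta_*=\sqrt{\lambda_1\lambda_2},\qquad \min_{\alpha,\beta>0}\rho_*(\alpha,\beta)=\frac{\sqrt{\kappa^2+1}-\sqrt{2\kappa}}{\sqrt{\kappa^2+1}+\sqrt{2\kappa}}.$$
At these parameters, $\sigma_1=\sigma_2=\sqrt{\kappa+1}/(\sqrt\kappa+1)$. Table 1 compares the factors.

**Table 1** Convergence factors for $\alpha=\beta=\sqrt{\lambda_1\lambda_2}$

| $\kappa$ | Bound $\sigma_1$ of [18] | Worst case $\sigma_1\sigma_2$ of Method 2.1 | Factor $\rho_*$ of Method 2.2 |
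|---|---|---|---|
| $10$ | 0.797 | 0.635 | 0.384 |
| $10^2$ | 0.914 | 0.835 | 0.752 |
| $10^4$ | 0.990 | 0.980 | 0.972 |

**Example 4.2** Keep the intervals of Example 4.1, but suppose that the two matrices have been factorized with other parameters.

For $\alpha=\beta=\lambda_1$, the worst-case factor of Method 2.1 is $(\kappa^2+1)/(\kappa+1)^2$. It thus needs asymptotically of order $\kappa$ steps per digit, whereas Method 2.2 needs $O(\sqrt\kappa)$ by Corollary 3.2.

For $\alpha=\lambda_2$ and $\beta=\lambda_1$, the scalar system with $W=\lambda_2$, $T=\lambda_1$, $P=1$ gives Method 2.1 the factor $(\kappa^2+1)/(4\kappa)$. For $\kappa=100$ this exceeds $25$, while Corollary 3.2 gives Method 2.2 a factor below $0.869$ with the same two matrices.

## 5 Conclusions

For the class (1.2) and any fixed $\alpha,\beta>0$, we have determined the best worst-case convergence factor obtainable by alternating the two APMHSS solves and forming linear combinations. A stationary four-step method attains it, converges without commutativity or parameter restrictions, and strictly improves the worst-case factor of APMHSS.

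Some questions remain open. When (3.9) fails, $\rho_*(\alpha,\beta)$ is still the exact optimum, but we have no closed form for its infimum over $\alpha,\beta$. We have not tried to optimize the power of $k$ in Theorem 3.1. Theorem 3.2 does not cover varying shifts, other orders of the solves, additional matrix products or solves with combinations of $W$ and $T$, and inexact solves have not been analyzed.
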